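# A short proof of the expressivity advantage in variational measurement-based quantum computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurement-based quantum computation (MBQC) produces random Pauli byproducts, which are normally corrected. Majumder *et al.* showed that a generative model which corrects them only with a tunable probability reaches distributions that the fully corrected model of the same size cannot approximate arbitrarily well. Their proof combines a computer-algebra expansion with a constrained optimization. In this work, we prove the theorem from two products of Pauli operators and one line of inequalities. The proof gives an $L^{(1)}$ gap of $1/9$, compared with the $1/10$ originally stated. The same Pauli calculation also separates the single-layer models for every number of qubits $N\ge3$.

## 1 Introduction

In MBQC, a computation is driven by single-qubit measurements on an entangled state [1]. Each measurement may leave a Pauli byproduct, and correcting all byproducts gives a unitary circuit. When the task is to generate samples, as it is for a quantum circuit Born machine [2], some of this randomness may be worth keeping. Majumder *et al.* [3] therefore assigned a trainable correction probability to each measurement. Their main theorem says that the resulting channel model can be strictly more expressive than the unitary model of equal width and depth.

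In this work, we give a short proof of that theorem. In a single layer, the measurement angle sets the direction of a qubit's Bloch vector, and the correction probability sets its length. The unitary model is the case where all lengths equal one. Four correlators of the output bits suffice to detect shorter vectors, so the output distribution never has to be computed.

Sec. 2 reviews earlier work, and Sec. 3 defines the models. Sec. 4 states the results and compares the two proofs, and Sec. 5 lists open questions. The complete proof of the main theorem is Appendix A, which relies only on Sec. 3.

## 2 Related works

The closest work is the original proof, in Appendix C of Ref. [3]. We keep two of its ideas. One is the choice of three qubits and one layer. The other is the observation that, in the unitary model, the two-body terms of the distribution constrain the three-body term.

We know of no other proof of the theorem. Majumder, Poulsen Nautrup and Briegel [4] noted that one common correction probability suffices, and deduced this from the argument of Ref. [3]. Majumder, Krumm, Poulsen Nautrup and Briegel [5] obtained a separation for large shallow circuits by a light-cone argument. Their model is different, since a shared random bit controls Pauli operators on distant qubits. With the independent byproducts of Ref. [3], outputs with disjoint light cones remain independent, so that argument does not apply.

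Our tools are standard. The Pauli identities below are relations among graph-state stabilizers [6]. For three qubits they are Mermin's GHZ relations [7], up to a local change of basis. Recovering a square from three pairwise products is the triad formula of factor analysis, also used for latent tree models [8].

## 3 Methods

### 3.1 Unitary and channel models

We use the circuit description of Ref. [3]. There are $N\ge3$ qubits on a ring, with indices taken modulo $N$, and the input is $\rho=(|+\rangle\langle+|)^{\otimes N}$. Given angles $\theta_j^l$ and byproduct bits $s_j^l\in\{0,1\}$, the circuit with $D$ layers is

$$
U_c(\boldsymbol\theta,\boldsymbol s)=\prod_{l=D,\dots,1}\Big(T_c\prod_{j=1}^N Z_j^{s_j^l}e^{i\theta_j^lZ_j}\Big),
\qquad
T_c=H^{\otimes N}\prod_{j=1}^N CZ_{j,j+1}. \tag{1}
$$

A byproduct occurs with probability $1/2$ and is corrected with probability $p_j^l\in[0,1]$. The bits $s_j^l$ are independent, with $\Pr(s_j^l=1)=(1-p_j^l)/2$. The *channel model* is

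$$
\mathcal E_c(\boldsymbol\theta,\boldsymbol p)[\rho]=\sum_{\boldsymbol s}\Pr(\boldsymbol s)\,U_c(\boldsymbol\theta,\boldsymbol s)\,\rho\,U_c^\dagger(\boldsymbol\theta,\boldsymbol s). \tag{2}
$$

The *unitary model* $U_c$ is the case where every $p_j^l=1$. Measuring all output qubits in the $Z$ basis gives a distribution on $\{0,1\}^N$. We write $\mathcal Q^{(N,D)}_{\mathcal E_c}$ and $\mathcal Q^{(N,D)}_{U_c}$ for the sets of distributions obtained as the parameters vary. For $D=1$ we drop the layer index.

### 3.2 Correlators and distance

For a distribution $q$ and a set $S$ of qubits, define the correlator

$$
m_S(q)=\sum_x q(x)\,(-1)^{\sum_{j\in S}x_j}.
$$

For a model distribution, this is the expectation of $\prod_{j\in S}Z_j$ in the output state. By the triangle inequality,

$$
|m_S(q)-m_S(q')|\le\sum_x|q(x)-q'(x)|=\|q-q'\|_1, \tag{3}
$$

where the right-hand side is the $L^{(1)}$ distance.

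## 4 Results

### 4.1 Separation between models $U_c$ and $\mathcal E_c$

By definition, $\mathcal Q^{(N,D)}_{U_c}\subseteq\mathcal Q^{(N,D)}_{\mathcal E_c}$. Theorem 1 of Ref. [3] asserts that, for some $(N,D)$, the larger set contains a distribution at positive $L^{(1)}$ distance from the smaller one. The accompanying bound is $1/10$ at $(N,D)=(3,1)$. The following statement contains both claims.

**Theorem 1.** *There is a distribution $q^*\in\mathcal Q^{(3,1)}_{\mathcal E_c}$ such that $\|q^*-q\|_1>1/9$ for every $q\in\mathcal Q^{(3,1)}_{U_c}$.*

*Proof.* See Appendix A. The channel model can make all three pair correlators equal to $1/3$ while the triple correlator vanishes. In the unitary model, pair correlators within $1/9$ of $1/3$ force the triple correlator to have modulus at least $5/27>1/9$.

The witness has a simple description, although the proof does not need it. It gives probability $1/4$ to each of $000$ and $111$, and $1/12$ to each other string.

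### 4.2 Comparison between the two proofs

The original proof has three stages. Two are replaced here, and one is no longer needed.

| Stage | Ref. [3] | Appendix A |
|---|---|---|
| Describing the output | A 27-term trigonometric expansion of each probability, based on Ref. [9], with coefficients derived in a Mathematica notebook | Two Pauli products, which cover both models at once |
| Excluding equality | A system of equations in an orthogonal basis of five vectors | Not needed |
| Bounding the distance | Solving a perturbed system, then bounding a product of three square roots by optimizing over the perturbations | One line of inequalities |

The two proofs also measure distance differently. The quantity estimated in Ref. [3] is the sum of the absolute differences of four correlators. This sum can exceed $\|q-q'\|_1$. In fact, the witness used there lies within $7/72<1/10$ of the unitary model in the norm of Eq. (3), as Appendix C shows. Our proof shows that a *single* one of these four correlators differs by more than $1/9$. It therefore gives the bound for both notions of distance.

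### 4.3 Separation for any number of qubits

If no explicit constant is required, a count of parameters can replace the inequalities. This version works on every ring, still with independent byproducts.

**Theorem 2.** *For every $N\ge3$, some distribution in $\mathcal Q^{(N,1)}_{\mathcal E_c}$ has positive $L^{(1)}$ distance from $\mathcal Q^{(N,1)}_{U_c}$.*

*Proof.* See Appendix B. The channel model can vary $N+1$ correlators independently, whereas the unitary model has only $N$ angles.

## 5 Conclusion and outlook

A single layer of variational MBQC performs a fixed stabilizer measurement on a product state. Partial correction lets each Bloch vector range over a disk instead of a circle, and the measurement statistics reveal this extra freedom. This gives a proof of the theorem of Ref. [3] that can be checked by hand, with a better constant.

We have not shown that the gap in Theorem 2 is uniform in $N$, and we have not treated $D>1$. Ref. [3] also studies a model $\tilde{\mathcal E}_c$ with a final Pauli correction. That model coincides with $U_c$ at $D=1$, and neither the original theorem nor ours concerns it.

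## Appendix A: Proof of Theorem 1

*The correlators.* The byproducts are independent, so the state entering $T_c$ is a product state. Qubit $j$ is $e^{i\theta_jZ}|+\rangle$ with its Bloch vector reversed with probability $(1-p_j)/2$. Hence

$$
(a_j,b_j):=(\langle X_j\rangle,\langle Y_j\rangle)=p_j(\cos2\theta_j,\,-\sin2\theta_j). \tag{4}
$$

Measuring $Z_j$ after $T_c$ is the same as measuring $K_j=T_c^\dagger Z_jT_c=Z_{j-1}X_jZ_{j+1}$ before it. For $N=3$ and $j\ne k$, we have $K_jK_k=Y_jY_k$ and $K_1K_2K_3=-X_1X_2X_3$. Therefore

$$
m_{jk}=b_jb_k,\qquad m_{123}=-a_1a_2a_3. \tag{5}
$$

*The gap.* Let $q^*$ be the output for $\theta_j=\pi/4$ and $p_j=1/\sqrt3$. By Eqs. (4) and (5), it has $m_{jk}=1/3$ and $m_{123}=0$.

Suppose that an output $q$ of the unitary model satisfies $\|q-q^*\|_1\le1/9$. Its Bloch vectors have $a_j^2+b_j^2=1$, and Eqs. (3) and (5) give

$$
\tfrac29\le b_jb_k\le\tfrac49\quad(j\ne k),\qquad |a_1a_2a_3|\le\tfrac19. \tag{6}
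$$

Label the qubits so that $|b_1|$ is largest. Then

$$
b_1^2=\frac{(b_1b_2)(b_1b_3)}{b_2b_3}\le\frac89,
\qquad
b_j^2\le|b_1b_j|\le\frac49\quad(j=2,3).
$$

Thus $a_1^2\ge\frac19$ and $a_2^2,a_3^2\ge\frac59$. It follows that $|a_1a_2a_3|\ge\frac13\cdot\frac59>\frac19$, contradicting Eq. (6). $\square$

## Appendix B: Proof of Theorem 2

Eq. (4) and the formula for $K_j$ hold for every $N\ge3$. The product of all the $K_j$ is $\pm X_1\cdots X_N$. Multiplying it by $K_j$ cancels $X_j$ and turns $X_{j\pm1}$ into $Y_{j\pm1}$, up to an overall sign. Up to fixed signs, the correlator of all bits and the correlator of all bits except $j$ are therefore

$$
M=\prod_ka_k,\qquad M_j=b_{j-1}b_{j+1}\prod_{k\notin\{j-1,j,j+1\}}a_k.
$$

By Eq. (4), the channel model reaches every point of the open set

$$
\Omega=\{a_k>0,\ b_k>0,\ a_k^2+b_k^2<1\ \text{ for all }k\}\subset\mathbb R^{2N}.
$$

On $\Omega$, the functions $\log M,\log M_1,\dots,\log M_N$ are linear forms in the variables $\log a_k$ and $\log b_k$. To see that they are independent, suppose $\lambda\log M+\sum_j\lambda_j\log M_j=0$, and put $\Lambda=\lambda+\sum_j\lambda_j$. The coefficients of $\log b_k$ and $\log a_k$ give

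$$
\lambda_{k-1}+\lambda_{k+1}=0,\qquad \lambda_{k-1}+\lambda_k+\lambda_{k+1}=\Lambda.
$$

So every $\lambda_k$ equals $\Lambda$. The first equation then gives $\Lambda=0$, and all coefficients vanish.

Surjective linear maps are open. Hence $(M,M_1,\dots,M_N)$ maps $\Omega$ onto a nonempty open subset of $\mathbb R^{N+1}$. The values reached by the unitary model form a smooth image of an $N$-dimensional torus, which is compact and has measure zero in $\mathbb R^{N+1}$. Some point of the open set lies outside this compact set, and thus at positive distance from it. Eq. (3) turns this into a positive $L^{(1)}$ distance. $\square$

## Appendix C: The original witness in the $L^{(1)}$ norm

This appendix verifies the value $7/72$ quoted in Sec. 4.2. Neither theorem depends on it.

The witness $q'$ of Ref. [3] has $\theta_j=\pi/8$ and $p_j=1/2$, so that $m_{jk}=1/8$ and $m_{123}=-1/(16\sqrt2)$. Let $q$ be the unitary output with

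$$
a_2=a_3=\frac{\sqrt{35}}6,\qquad b_2=b_3=\frac16,\qquad a_1=\frac{36}{35}\cdot\frac1{16\sqrt2},\qquad b_1=\sqrt{1-a_1^2}.
$$

The triple correlators of $q$ and $q'$ agree. All single-bit correlators vanish, because $\langle Z_j\rangle=0$ before $T_c$. Put $u=b_1/6-1/8$ and $v=1/8-1/36=7/72$, and note that $0\le2u\le1/12<v$. Fourier inversion gives

$$
8\,[q(x)-q'(x)]=u(-1)^{x_1+x_2}+u(-1)^{x_1+x_3}-v(-1)^{x_2+x_3}.
$$

Summing absolute values over the eight strings yields

$$
\|q-q'\|_1=\tfrac14\big[(v-2u)+(v+2u)+2v\big]=v=\tfrac7{72}.
$$
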